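# How Much Cancellation Does It Take to Beat a Positive Attention Cache?

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention prefix built from two additive dictionaries can be evaluated as a sum of positive product components. Subtracting a second such sum may reduce the number of components, at the cost of cancellation. We study this tradeoff at a fixed query radius, for output error $\varepsilon$ after every bounded tail. Let $\kappa$ bound the condition number of the subtraction. There is a sharp threshold at $\kappa=3$, where the subtracted state weighs as much as the prefix. For $1\le\kappa\le3$, the worst-case component count is of order $\varepsilon^{-2}\big((3-\kappa)^2+1/\log(1/\varepsilon)\big)$. Below the threshold, product states therefore improve on token sampling by only a constant factor. Above it, the count is $\varepsilon^{-1}+(\kappa\varepsilon)^{-2}$ up to one logarithm. Unrestricted subtraction gives $\Theta(1/\varepsilon)$ components, and cancellation of order $\varepsilon^{-1/2}$ is necessary and sufficient to reach that count.

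## 1 Introduction

Attention states are merged by adding their numerators and partitions. The same operation can remove a state. A prefix could thus be stored as a summary that overcounts, together with a second summary of the excess. The final subtraction amplifies relative errors in both summaries, so it matters how large the excess has to be.

This question arises from the dictionary caches of Anonymous (2027). Each token is a sum of two dictionary rows, and an occupancy matrix $W$ gives the weight of each pair. A factorization of $W$ evaluates attention without listing the pairs. That paper uses nonnegative factors, which can be normalized component by component. For distinct combined keys, it shows that exact composition needs as many components as the nonnegative rank of $W$. Its four-cycle example needs four positive components, even at a small nonzero tolerance, but only three signed ones. At the zero query, the signed version adds mass $10$ and subtracts mass $2$.

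We ask how many components a given amount of subtraction saves in general. If partitions $Z_+$ and $Z_-$ are added and subtracted, we call $(Z_++Z_-)/(Z_+-Z_-)$ the *cancellation*. It is $1$ for a positive state and $3/2$ in the example.

**Contributions.** We obtain the following worst-case counts as $\varepsilon\to0$ (Theorems 1 and 2).

| Permitted cancellation $\kappa$ | Components |
|---|---|
| fixed, $1\le\kappa<3$ | $\Theta(\varepsilon^{-2})$ |
| fixed, $\kappa\ge3$ | $\Theta(\varepsilon^{-2}/\log(1/\varepsilon))$ |
| $\varepsilon^{-\alpha}$ with $0<\alpha<1/2$ | $\varepsilon^{-2+2\alpha}$, within one logarithm |
| at least of order $\varepsilon^{-1/2}$ | $\Theta(\varepsilon^{-1})$ |

The upper bound in the first row is standard sampling. To our knowledge, the other upper bounds and all the lower bounds are new for this representation class. Comparing the first and last rows shows that positivity squares the worst-case count. Theorem 3 extends the obstruction below three to dimensions that are any fixed small power of $1/\varepsilon$.

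## 2 Signed states and their cancellation

Fix a query radius $\rho>0$. A *cache* consists of dictionaries $(\mu_j,\nu_j)_{j=1}^m$ and $(x_i,y_i)_{i=1}^s$ and a matrix $W\in\mathbb R_+^{m\times s}$ of total mass one. The keys $\mu_j,x_i\in\mathbb R^d$ and values $\nu_j,y_i\in\mathbb R^p$ have norm at most one. For a real $m\times s$ matrix $H$, put

$$Z_H(q)=\sum_{j,i}H_{ji}e^{q^\top(\mu_j+x_i)},\qquad N_H(q)=\sum_{j,i}H_{ji}e^{q^\top(\mu_j+x_i)}(\nu_j+y_i).$$

A *state with $R$ components* is a pair $A\in\mathbb R^{m\times R}$, $B\in\mathbb R^{s\times R}$. Throughout, $H=AB^\top$ and $\bar H=|A||B|^\top$, with absolute values taken entrywise.

**Approximate composition.** A tail is a finite, possibly empty, list of tokens with nonnegative real weights, arbitrary keys and values of norm at most two. It contributes a numerator $N_T$ and a partition $Z_T$. A state is *$\varepsilon$-composable* if, for all $\|q\|\le\rho$ and all tails, $Z_H(q)>0$ and

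$$\left\|\frac{N_H+N_T}{Z_H+Z_T}-\frac{N_W+N_T}{Z_W+Z_T}\right\|\le\varepsilon .$$

Tail weights can be rescaled, so normalizing $W$ loses nothing.

**One subtraction.** Splitting the factors into positive and negative parts gives $H=H_+-H_-$, where

$$H_+=A_+B_+^\top+A_-B_-^\top,\qquad H_-=A_+B_-^\top+A_-B_+^\top .$$

Each is a positive state with at most $2R$ components, and $H_++H_-=\bar H$. Conversely, any difference of positive states is a signed state. The *cancellation* of a state is the worst condition number of this subtraction,

$$\max_{\|q\|\le\rho}\frac{Z_{\bar H}(q)}{Z_H(q)}.$$

For $1\le\kappa\le\infty$, let $R(\varepsilon,\kappa)$ be the least $R$ such that every cache has an $\varepsilon$-composable state with at most $R$ components and cancellation at most $\kappa$. The sizes $m,s,d,p$ are unrestricted.

**Conventions.** We write $L=\log(1/\varepsilon)$ and assume $\varepsilon\le\varepsilon_0(\rho)$. Unless stated otherwise, the constants $c,C>0$ and those implicit in $\asymp$ depend only on $\rho$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. The entrywise $\ell_1$, Frobenius and nuclear norms are $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

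## 3 Subtraction starts to pay at cancellation three

**Theorem 1 (Sharp threshold).** *Uniformly for $1\le\kappa\le3$,*

$$R(\varepsilon,\kappa)\asymp\frac1{\varepsilon^2}\left((3-\kappa)^2+\frac1{\log(1/\varepsilon)}\right).$$

The location of the threshold comes from an inequality about factorizations.

**Lemma 1 (Mass inequality).** *For all $A,B\in\mathbb R^{n\times R}$,*

$$\|\bar H\|_1\ge2\operatorname{tr}H+\mathbf 1^\top H\mathbf 1-\sqrt{2R}\,\big(\|H\mathbf 1\|+\|H^\top\mathbf 1\|\big).$$

**Why three is necessary.** Take diagonal occupancy with nearly orthogonal keys and orthonormal values. The keys force $H$ to have trace close to one. The values force its marginals to have Euclidean norm $O(\varepsilon)$. The tail forces its total mass to be close to one. If $R=o(\varepsilon^{-2})$, the right side of Lemma 1 is then $3-o(1)$ (Appendix C.3).

**Why three is sufficient.** Cluster the tokens and choose a weighted sample $S$. Let $\Pi$ be the occupancy in which the two dictionary indices are made independent within each cluster. Let $V$ be the same construction applied to the sample. In

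$$S+\Pi-V,$$

the term $\Pi$ supplies the exact cluster means, and $S-V$ estimates only the covariance within clusters. This lowers the squared error by a factor of order $L$. Each term has mass close to one, giving cancellation close to three. Mixing in an ordinary sample covers the whole range $1\le\kappa\le3$ (Appendix B.1).

## 4 Further cancellation buys a quadratic saving

**Theorem 2 (Components against cancellation).** *Uniformly for $3\le\kappa\le\infty$,*

$$c\left(\frac1\varepsilon+\frac{1}{\varepsilon^2\kappa^2\log\big(e+\frac1{\varepsilon\kappa^2}\big)}\right)\le R(\varepsilon,\kappa)\le C\left(\frac1\varepsilon+\frac1{\varepsilon^2(\kappa^2+L)}\right).$$

*In particular, $R(\varepsilon,\infty)\asymp1/\varepsilon$, and $R(\varepsilon,\kappa)=O(1/\varepsilon)$ if and only if $\kappa=\Omega(\varepsilon^{-1/2})$.*

For the last assertion, put $y=1/(\varepsilon\kappa^2)$. The second term of the lower bound is $\varepsilon^{-1}y/\log(e+y)$, which is $O(1/\varepsilon)$ only if $y$ is bounded.

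**Correcting a sample on its own rows and columns.** We use ridge regression to express each dictionary row through the sampled rows. Applying this correction on both sides leaves an error involving only the two regression residuals. The corrected matrix is supported on the sampled rows and columns, so it has few components. With ridge parameter $\lambda$, each side can enlarge absolute mass by $O(\lambda^{-1/2})$. The main estimate is that both sides together still cost only $O(\lambda^{-1/2})$ (Appendix B.2).

**Why the correction must be heavy.** If $H$ has rank below $n/2$, the columns of $H-I_n/n$ have large total Euclidean norm. Accuracy requires them to lie close to the kernel of the key matrix. For suitable keys, all such vectors are spread over many coordinates, so they have large $\ell_1$ norm (Appendix C.2).

## 5 The obstruction in smaller dimension

The hard cache below the threshold has value dimension of order $\varepsilon^{-2}$. In dimension $D$, the subsets of Liberty et al. (2026) use $O(\sqrt D/\varepsilon)$ tokens at fixed radius. Product states with cancellation below three cannot improve this order.

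**Theorem 3 (Polynomial dimension).** *Fix $1\le\kappa<3$ and an integer $h\ge1$. For all sufficiently small $\varepsilon$ and every integer $D$ with $\varepsilon^{-1/h}\le D\le\varepsilon^{-2}$, there is a cache with $d,p\le CD$ on which every $\varepsilon$-composable state of cancellation at most $\kappa$ has at least $c\sqrt D/\varepsilon$ components. The constants depend on $\rho,\kappa,h$.*

**Reusing value coordinates.** We divide the tokens into groups that share one orthonormal set of $D$ values. A fixed combination of $2^h$ bounded queries isolates any group. This controls the marginals, and Lemma 1 applies again (Appendix C.4). By Theorem 2, the same caches have signed states with $O(1/\varepsilon)$ components.

## 6 Related work

**Positive and signed factors.** The dictionary model, its contraction and the use of two tails to identify the partition are due to Anonymous (2027). Their approximate component lower bound separates three positive components from four. De las Cuevas et al. (2021) use approximate Carathéodory arguments to bound approximate positive ranks independently of dimension. Our results identify the separation that remains for attention error. The power of one subtraction in exact computation goes back to Valiant (1980), and Loconte et al. (2024) study subtractive mixture models. Beylkin & Mohlenkamp (2005) address the conditioning of signed sums of products. We know of no earlier threshold, or nearly matching bounds, relating cancellation to the number of product components at a given tolerance.

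**Attention coresets.** Cohen (2026) sharpens the radius dependence of Liberty et al. (2026) and records the dimension-free $O(\varepsilon^{-2})$ sampling bound. We use the same exponential features. Subset lower bounds do not apply to product states, because one component can give weight to all $ms$ pairs.

**Proof tools.** We use the stable-rank sparsifier of Cohen et al. (2016), which extends Batson et al. (2012). Our clustering step follows the principal-component and randomized-rounding method of Boedihardjo et al. (2024) and Jain et al. (2022). Both constructions are forms of control variates; Oates et al. (2017) develop kernel versions for integration. Approximation from selected rows and columns is classical (Goreinov et al., 1997). Inequality (8) is the standard block argument of Candès et al. (2006).

## 7 Discussion

**What subtraction buys.** A little negative mass can shorten a particular state, as it does for the four-cycle. It does not change the worst-case order until the subtracted mass approaches that of the whole prefix. Beyond that point, and up to one logarithm, the component count falls as $\kappa^{-2}$ until it reaches $1/\varepsilon$.

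**Scope.** We have not closed the logarithmic gap in Theorem 2 for $1\ll\kappa\ll\varepsilon^{-1/2}$. Our upper-bound constants grow exponentially with $\rho$, which is large in the models measured by Cohen (2026). The theorems count components over fixed dictionaries and are not storage lower bounds: the hard occupancies are diagonal, and pair indices encode them cheaply. Finally, cancellation describes evaluation as a difference of two positive states. An evaluator that forms signed dictionary sums first may have smaller rounding error.

## A From composition to matrix approximation

### A.1 Two cited results

**Fact 1 (Cohen et al., 2016, Section 4).** *Let $\Sigma=\sum_aw_az_az_a^\top$ be a finite sum with $w_a>0$. Suppose $\|\Sigma\|\le1$ and $\operatorname{tr}\Sigma\le k$, where $k\ge1$. For $0<\delta<1/2$ there are weights $w_a'\ge0$, of which $O(k/\delta^2)$ are nonzero, such that $\|\sum_aw_a'z_az_a^\top-\Sigma\|\le\delta$.*

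**Fact 2 (Baraniuk et al., 2008, Section 5).** *There is an absolute constant $C_0$ such that, for all integers $1\le t\le n$, some $U\in\{\pm k^{-1/2}\}^{k\times n}$ with $k\le C_0t\log(en/t)$ satisfies $\frac12\|v\|\le\|Uv\|\le\frac32\|v\|$ for every $v$ with at most $t$ nonzero entries.*

### A.2 The reduction

**Lemma 2.** *Put $c_0=e^{-4\rho}/72$. For every cache, the following hold on the query ball.*

*(a) Every $\varepsilon$-composable state satisfies $|Z_{H-W}|+\|N_{H-W}\|\le C\varepsilon$.*

*(b) There are matrices $\Phi=[\phi_j]$ and $\Psi=[\psi_i]$, with columns of norm at most one, such that the seminorm $\|E\|_\diamond=\|\Phi E\Psi^\top\|$ satisfies $|Z_E|+\|N_E\|\le6e^{2\rho}\|E\|_\diamond$ for all $E$.*

*(c) If $\|H-W\|_\diamond\le3c_0\varepsilon$, then $Z_H\ge e^{-2\rho}/2$ and the state is $\varepsilon$-composable.*

*Proof.* We have $e^{-2\rho}\le Z_W\le e^{2\rho}$. The true and represented combined outputs $o,\hat o$ satisfy $\|o\|\le2$ and

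$$\hat o-o=\frac{N_{H-W}-oZ_{H-W}}{Z_H+Z_T}.\tag{1}$$

(a) Fix $q$. Append one zero-key token of weight $Z_W(q)$, once with value zero and once with a unit value. Subtracting the two outputs gives $|Z_W/(Z_H+Z_W)-1/2|\le2\varepsilon$. Hence $|Z_{H-W}|\le16\varepsilon Z_W$ for $\varepsilon\le1/8$. Equation (1) with the empty tail then bounds $N_{H-W}$.

(b) Let $\chi(z)=\bigoplus_{t\ge0}z^{\otimes t}/\sqrt{t!}$, so that $\langle\chi(z),\chi(z')\rangle=e^{z^\top z'}$. Set

$$\phi_j=(2e^\rho)^{-1/2}\chi(\sqrt\rho\,\mu_j)\otimes(1,\nu_j),$$

and define $\psi_i$ likewise. We work in their finite-dimensional spans. Pairing with $\chi(q/\sqrt\rho)$ shows that $e^{q^\top\mu_j}$ is a linear functional of $\phi_j$ of norm at most $\sqrt2e^\rho$. The same holds for $e^{q^\top\mu_j}z^\top\nu_j$ when $\|z\|=1$, and for the right dictionary. Thus $Z_E$ is one bilinear evaluation of $\Phi E\Psi^\top$, and $z^\top N_E$ is a sum of two. Each is at most $2e^{2\rho}\|E\|_\diamond$ in absolute value.

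(c) By (b), $|Z_{H-W}|+\|N_{H-W}\|\le e^{-2\rho}\varepsilon/4$. Now apply (1). □

## B The two constructions

### B.1 Upper bound in Theorem 1

Set $k=\lfloor L/20\rfloor$ and $\delta=c_0k\varepsilon$.

**Clusters.** Draw $(j,i)$ from $W$ and put $z=(\phi_j,\psi_i)$, so $\|z\|^2\le2$. Use an eigenbasis of $\mathbb Ezz^\top$ in decreasing order, padding with zeros if needed. Round the first $k$ coordinates of $z$, independently and without bias, to adjacent multiples of $k^{-1/2}$. Set the other coordinates to zero, and call the resulting random vector $\Lambda$ the label.

The integer vector $\sqrt k\Lambda$ has $\ell_1$ norm at most $\sqrt2k+k\le3k$. The number $b$ of labels with positive probability is therefore at most $2^k\binom{4k}k\le32^k$. Hence $b^2\le\varepsilon^{-1/2}$, and for small $\varepsilon$,

$$\delta\le\min\{1/(2b^2),\,1/k\}.\tag{2}$$

The second moment of $z-\Lambda$ is diagonal. Its first $k$ entries are at most $1/(4k)$. The others are trailing eigenvalues of $\mathbb Ezz^\top$ and are at most $2/k$. Conditional expectation minimizes mean square error in every direction. Therefore $\zeta=(\xi,\eta):=z-\mathbb E[z\mid\Lambda]$ satisfies

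$$\|\mathbb E\zeta\zeta^\top\|\le2/k,\qquad\mathbb E\|\zeta\|^2\le2.\tag{3}$$

For a label $g$, let $p_g$ be its probability and let $\alpha_g,\beta_g$ be the conditional distributions of $j$ and $i$. Put $\Pi=\sum_gp_g\alpha_g\beta_g^\top$. Then $\Phi(W-\Pi)\Psi^\top=\mathbb E\xi\eta^\top$.

**The sample.** Associate with each possible triple $(g,j,i)$ the vector

$$\big(\sqrt k\,\zeta,\ z,\ e_g/\sqrt{bp_g}\big).$$

The diagonal blocks of its second moment have norms at most $2,2,1$. The whole second moment thus has norm at most $5$, and its trace is at most $5k$. After rescaling, Fact 1 gives nonnegative weights $S_g(j,i)$ on $O(k/\delta^2)$ triples that reproduce this moment within $\delta$.

Write $\widehat{\mathbb E}$ for summation with these weights. Put $S=\sum_gS_g$ and $s_g=\|S_g\|_1$. Reading off blocks, and using $\mathbb E[\zeta\mathbf 1_{\Lambda=g}]=0$, gives

$$\begin{gathered}\|\widehat{\mathbb E}\xi\eta^\top-\mathbb E\xi\eta^\top\|\le\delta/k,\qquad\|S-W\|_\diamond\le\delta,\\ |s_g-p_g|\le b\delta p_g\le p_g/2,\qquad\|\widehat{\mathbb E}[\zeta\mathbf 1_{\Lambda=g}]\|\le\delta\sqrt{bp_g/k}.\end{gathered}\tag{4}$$

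Let $V=\sum_gs_g^{-1}(S_g\mathbf 1)(S_g^\top\mathbf 1)^\top$ and $H_1=S+\Pi-V$. Covariance within a label is invariant under translation, so

$$\Phi(S-V)\Psi^\top=\widehat{\mathbb E}\xi\eta^\top-\sum_gs_g^{-1}\,\widehat{\mathbb E}[\xi\mathbf 1_{\Lambda=g}]\,\widehat{\mathbb E}[\eta\mathbf 1_{\Lambda=g}]^\top.$$

By (2) and (4), the last sum has norm at most $2b^2\delta^2/k\le\delta/k$. We have

$$H_1-W=(S-V)-(W-\Pi),\qquad V-W=(S-W)+(\Pi-W)-(H_1-W).$$

Together with (2)–(4), these identities give

$$\|H_1-W\|_\diamond\le2\delta/k=2c_0\varepsilon,\qquad\|V-W\|_\diamond\le5/k.\tag{5}$$

**Meeting the cancellation budget.** The empirical occupancy $S_0$ of $r$ independent draws from $W$ satisfies $\mathbb E\|\Phi(S_0-W)\Psi^\top\|_F^2\le1/r$. Given $0<\theta\le1$, take $r=\lceil\theta^2/(c_0\varepsilon)^2\rceil$ and a realization with $\|S_0-W\|_\diamond\le r^{-1/2}$. Set

$$H=\theta S_0+(1-\theta)(S+\Pi-V).$$

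Use one component for each nonzero entry of $S_0$ and $S$, and one for each label in $\Pi$ and $V$. Then $\|H-W\|_\diamond\le3c_0\varepsilon$, so the state is $\varepsilon$-composable.

By (2) and (5), $\|V-H\|_\diamond\le8/k$. Lemma 2(b,c) gives $Z_V\le(1+C_1/k)Z_H$ with $C_1=96e^{4\rho}$. Since $\bar H=H+2(1-\theta)V$, the cancellation is at most

$$1+2(1-\theta)(1+C_1/k).$$

This is at most $\kappa$ for $\theta=\min\{1,(3-\kappa)/2+C_1/k\}$. The number of components is at most

$$r+O(k/\delta^2)+2b\le C\varepsilon^{-2}\big((3-\kappa)^2+1/L\big).\qquad\square$$

### B.2 Upper bound in Theorem 2

**Lemma 3.** *For $0<\lambda\le1$ and $0<\delta<1/2$, every cache has a state with $O(1/(\lambda\delta^2))$ components such that $\|H-W\|_\diamond\le2\lambda\delta$ and $\|\bar H\|_1\le14/\sqrt\lambda$.*

*Proof.* Put $z_{ji}=(\phi_j,\psi_i,1)$ and $\Sigma_E=\sum_{j,i}E_{ji}z_{ji}z_{ji}^\top$. Apply Fact 1 with weights $W_{ji}$ to the vectors $(\Sigma_W+\lambda I)^{-1/2}z_{ji}$. Their second moment has norm at most one and trace at most $3/\lambda$. We obtain $S\ge0$ with $r=O(1/(\lambda\delta^2))$ nonzero entries and

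$$\pm(\Sigma_W-\Sigma_S)\preceq\delta(\Sigma_W+\lambda I)\preceq2\delta(\Sigma_S+\lambda I).\tag{6}$$

The second inequality follows from the first because $\delta<1/2$. The last diagonal entry gives $\|S\|_1\le1+\delta(1+\lambda)\le2$. Thus $\Delta=W-S$ has $\|\Delta\|_1\le3$. Define

$$\begin{gathered}D_1=\operatorname{diag}(S\mathbf 1),\qquad D_2=\operatorname{diag}(S^\top\mathbf 1),\\ F=\Phi D_1\Phi^\top+\lambda I,\qquad G=\Psi D_2\Psi^\top+\lambda I,\qquad K=F^{-1/2}\Phi\Delta\Psi^\top G^{-1/2}.\end{gathered}$$

Testing (6) on $(u,v,0)$ and $(u,-v,0)$ yields

$$u^\top\Phi\Delta\Psi^\top v\le\delta(u^\top Fu+v^\top Gv).$$

Hence $\|K\|\le2\delta$. Also $\|K\|_*\le\|\Delta\|_1/\lambda$, so

$$\|K\|_F^2\le\|K\|\,\|K\|_*\le3/\lambda.\tag{7}$$

Let $P=D_1\Phi^\top F^{-1}\Phi$ and $Q=D_2\Psi^\top G^{-1}\Psi$, and set

$$H=W-(I-P)\Delta(I-Q)^\top=S+P\Delta+\Delta Q^\top-P\Delta Q^\top.$$

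*Error.* We have $\Phi(I-P)=\lambda F^{-1}\Phi$ and $\Psi(I-Q)=\lambda G^{-1}\Psi$. Therefore

$$\|H-W\|_\diamond=\lambda^2\|F^{-1/2}KG^{-1/2}\|\le2\lambda\delta.$$

*Components.* Every nonzero entry of $H$ lies in a row or a column that meets the support of $S$. Take one component for each such row. Take another for each such column, omitting the entries already used. These at most $2r$ components have disjoint supports, so $\bar H=|H|$.

*Mass.* The matrices $X=F^{-1/2}\Phi D_1^{1/2}$ and $Y=G^{-1/2}\Psi D_2^{1/2}$ have norm at most one. Since $Pe_j=D_1^{1/2}X^\top F^{-1/2}\phi_j$ and $\operatorname{tr}D_1\le2$, Cauchy–Schwarz gives $\|Pe_j\|_1\le\sqrt{2/\lambda}$. The same holds for $Q$. So $\|P\Delta\|_1$ and $\|\Delta Q^\top\|_1$ are each at most $3\sqrt{2/\lambda}$.

The remaining term is $P\Delta Q^\top=D_1^{1/2}X^\top KYD_2^{1/2}$. Entrywise Cauchy–Schwarz and (7) give

$$\|P\Delta Q^\top\|_1\le\sqrt{\operatorname{tr}D_1\operatorname{tr}D_2}\,\|K\|_F\le2\sqrt{3/\lambda}.$$

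Finally, $2+6\sqrt2+2\sqrt3<14$. □

Let $C_2=28e^{4\rho}$ and suppose $\kappa\ge C_2$. Apply Lemma 3 with

$$\lambda=\max\{\varepsilon,\,C_2^2/\kappa^2\},\qquad\delta=c_0\varepsilon/\lambda.$$

By Lemma 2(c), the state is $\varepsilon$-composable. Its cancellation is at most $2e^{4\rho}\|\bar H\|_1\le\kappa$. It has $O(\lambda/\varepsilon^2)=O(\varepsilon^{-1}+(\kappa\varepsilon)^{-2})$ components.

Appendix B.1 gives $O(\varepsilon^{-2}/L)$ components for every $\kappa\ge3$, which also covers $3\le\kappa<C_2$. Taking the better construction proves the upper bound. □

## C The lower bounds

### C.1 Diagonal caches and their probes

Given $U=[u_j]\in\{\pm k^{-1/2}\}^{k\times n}$, the *diagonal cache of $U$* is

$$W=I_n/n,\qquad\mu_j=(u_j,0),\quad x_i=(0,u_i),\qquad\nu_j=(e_j,0),\quad y_i=(0,e_i).$$

**Lemma 4.** *For an $\varepsilon$-composable state of this cache, $E=H-W$ satisfies*

$$|\mathbf 1^\top E\mathbf 1|+\|E\mathbf 1\|+\|E^\top\mathbf 1\|\le C\varepsilon,\qquad\|UE\|_F\le C\varepsilon\sqrt k,\qquad|\operatorname{tr}(UEU^\top)|\le C\varepsilon k.$$

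*If its cancellation is at most $\kappa$, then $\|\bar H\|_1\le\kappa(1+C\varepsilon)$.*

*Proof.* We apply Lemma 2(a). At the zero query, $Z_E=\mathbf 1^\top E\mathbf 1$, $N_E=(E\mathbf 1,E^\top\mathbf 1)$ and $Z_{\bar H}=\|\bar H\|_1$. This gives the first and last claims.

Let $\tau=\rho/2$. All entries of $U$ have the same magnitude, so $\sinh(\tau U_{aj})=\sigma U_{aj}$ with $\sigma=\sqrt k\sinh(\tau/\sqrt k)\ge\tau$. The second block of $N_E(\tau e_a,0)-N_E(-\tau e_a,0)$ is therefore $2\sigma$ times row $a$ of $UE$. Similarly,

$$\sum_{\omega,\omega'\in\{\pm1\}}\omega\omega'\,Z_E(\omega\tau e_a,\omega'\tau e_a)=4\sigma^2(UEU^\top)_{aa}.$$

All these queries lie in the ball. Each row of $UE$ thus has norm at most $C\varepsilon$, and each diagonal entry of $UEU^\top$ has magnitude at most $C\varepsilon$. □

### C.2 Lower bound in Theorem 2

Consider an $\varepsilon$-composable state of a diagonal cache, with $R$ components and cancellation at most $\kappa$. The kernel of $H$ has dimension at least $n-R$, and $E$ acts on it as $-I/n$. Thus

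$$1-R/n\le\|E\|_*\le\sum_i\|Ee_i\|.$$

**Unrestricted cancellation.** Let $k=n$ be a power of two and let $U$ be a normalized Hadamard matrix. The last sum is at most $\sqrt n\|E\|_F=\sqrt n\|UE\|_F\le C\varepsilon n$. Choose the largest such $n$ with $C\varepsilon n\le1/2$. Then $R\ge n/2\ge c/\varepsilon$, for every $\kappa\le\infty$.

**Bounded cancellation.** Take $U$ from Fact 2, with $t$ and $n$ chosen below. Split any $v\in\mathbb R^n$ into blocks $v_0,v_1,\dots$ of $t$ coordinates in decreasing order of magnitude. Then $\sum_{a\ge1}\|v_a\|\le\|v\|_1/\sqrt t$, and Fact 2 gives $\|v_0\|\le2\|Uv\|+3\sum_{a\ge1}\|v_a\|$. Consequently

$$\|v\|\le2\|Uv\|+4\|v\|_1/\sqrt t.\tag{8}$$

Sum (8) over the columns of $E$. By Lemma 4, $\|E\|_1\le\|\bar H\|_1+1\le3\kappa$ and $\sum_i\|UEe_i\|\le C\varepsilon\sqrt{nk}$. Hence

$$1-R/n\le C_3\varepsilon\sqrt{nk}+12\kappa/\sqrt t.\tag{9}$$

For a small constant $c_1\le1$, choose

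$$t=\lceil(48\kappa)^2\rceil,\qquad y=\frac1{\varepsilon t},\qquad n=t\left\lfloor\frac{c_1y^2}{\log(e+y)}\right\rfloor.$$

Suppose $n>0$. Then $\log(en/t)\le3\log(e+y)$, so $nk\le3C_0c_1/\varepsilon^2$. For small $c_1$, each term on the right of (9) is at most $1/4$. Therefore

$$R\ge\frac n2\ge\frac{c_1}{4\varepsilon^2t\log(e+y)}\ge\frac{c}{\varepsilon^2\kappa^2\log(e+1/(\varepsilon\kappa^2))}.$$

If $n=0$, then $y\le C$ and so $(\kappa\varepsilon)^{-2}\le C/\varepsilon$. The bound for unrestricted cancellation already covers this case. □

### C.3 The mass inequality and the lower bound in Theorem 1

*Proof of Lemma 1.* For each column of $A$ and each column of $B$, choose an index of an entry of largest magnitude. Let $J$ be the set of chosen indices, so $|J|\le2R$, and let $J'$ be its complement. Write $M(I,I')$ for the sum of the entries of a matrix $M$ over $I\times I'$.

For $i\in J'$, the choice of $J$ gives

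$$\bar H(J,\{i\})\ge\sum_\ell\max_j|A_{j\ell}|\,|B_{i\ell}|\ge H_{ii},$$

and likewise $\bar H(\{i\},J)\ge H_{ii}$. On $J\times J$, use $\bar H\ge H$ on the diagonal and $\bar H\ge-H$ off it. This gives

$$\bar H(J,J)\ge2\sum_{i\in J}H_{ii}-H(J,J).$$

Also $\bar H(J',J')\ge H(J',J')$. Adding the four blocks,

$$\begin{aligned}\|\bar H\|_1&\ge2\operatorname{tr}H+H(J',J')-H(J,J)\\&=2\operatorname{tr}H+\mathbf 1^\top H\mathbf 1-H(J,[n])-H([n],J).\end{aligned}$$

Cauchy–Schwarz bounds the last two sums by $\sqrt{2R}\|H\mathbf 1\|$ and $\sqrt{2R}\|H^\top\mathbf 1\|$. □

For $n\ge2$ and $0<\gamma<1$, put $k=\lceil5\gamma^{-2}\log n\rceil$. By Hoeffding's inequality and a union bound, some $U\in\{\pm k^{-1/2}\}^{k\times n}$ has $|u_j^\top u_i|\le\gamma$ for all $j\ne i$.

Consider an $\varepsilon$-composable state of its diagonal cache, with cancellation at most $\kappa\le3$. Lemma 4 gives $\|\bar H\|_1\le\kappa+C\varepsilon\le4$. Since $\operatorname{tr}(UWU^\top)=1$,

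$$\operatorname{tr}H\ge\operatorname{tr}(UHU^\top)-\gamma\|\bar H\|_1\ge1-C\varepsilon k-4\gamma.$$

Lemma 1 now yields

$$3-\kappa\le8\gamma+C\varepsilon k+\sqrt{2R}\,\big(\|H\mathbf 1\|+\|H^\top\mathbf 1\|\big).\tag{10}$$

Take $n=\lceil\varepsilon^{-2}\rceil$ and $\gamma=\varepsilon^{1/4}$. Both marginal norms are at most $n^{-1/2}+C\varepsilon\le C'\varepsilon$, and $\varepsilon k\le C\varepsilon^{1/2}L$. Therefore

$$3-\kappa\le C\varepsilon^{1/4}+C\varepsilon\sqrt R.$$

For small $\varepsilon$, this gives $R\ge c(3-\kappa)^2\varepsilon^{-2}$ whenever $3-\kappa\ge L^{-1/2}$. For every $\kappa\le3$, Appendix C.2 also gives $R(\varepsilon,\kappa)\ge R(\varepsilon,3)\ge c\varepsilon^{-2}/L$. These two bounds prove the claim. □

### C.4 Proof of Theorem 3

Constants may now depend on $\rho,\kappa,h$. Put $b=\lceil1/(\varepsilon\sqrt D)\rceil$ and $n=bD$. The assumptions on $D$ give $b\le D^h$ and $b\le2/(\varepsilon\sqrt D)$. Index the tokens by $j=(g,a)$, where $a\in[D]$ and $g$ ranges over $b$ distinct words in $[D]^h$.

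Choose $U$ as in Appendix C.3, with $\gamma=(3-\kappa)/32$. Then $k=O(L)$, so $k\le D$ for small $\varepsilon$. In both dictionaries of the diagonal cache, replace the key $u_j$ by

$$(h+1)^{-1/2}(u_j,e_{g_1},\dots,e_{g_h})\in\mathbb R^{k+hD},$$

and replace the value $e_j$ by $e_a\in\mathbb R^D$. Now $d,p\le CD$.

The bounds on $\mathbf 1^\top E\mathbf 1$, $\operatorname{tr}(UEU^\top)$ and $\|\bar H\|_1$ in Lemma 4 used only partitions, at queries supported on the $u$-coordinates. They remain valid with adjusted constants, and so does (10).

To bound the marginals, let $\tau=\rho/(h+1)$. For a fixed word $g$,

$$\mathbf 1[g'=g]=\prod_{l=1}^h\frac{e^{\tau\mathbf 1[g_l'=g_l]}-1}{e^\tau-1}.$$

Expanding the product expresses this indicator as a combination, with bounded coefficients, of $2^h$ functions $e^{q^\top\mu_{(g',a)}}$. Each query vanishes on the right-key coordinates and has norm at most $\tau\sqrt{h(h+1)}\le\rho$.

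Apply this combination to the first block of $N_E$. The result is the restriction of $E\mathbf 1$ to group $g$, which thus has norm at most $C\varepsilon$ by Lemma 2(a). Summing squares over the groups gives

$$\|H\mathbf 1\|^2\le2/n+C\varepsilon^2b\le C\varepsilon/\sqrt D.$$

The same argument bounds $H^\top\mathbf 1$. For small $\varepsilon$, the first two terms on the right of (10) sum to at most $(3-\kappa)/2$. Hence $(3-\kappa)/2\le C(R\varepsilon/\sqrt D)^{1/2}$, and $R\ge c\sqrt D/\varepsilon$. □
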